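# Exact Anatomy: Optimal Grouping for One or Two Sensitive Attributes, and the Complexity of Grouping for More

Claude

*Autonomous unpublished manuscript*

## Abstract

Anatomy, introduced by Xiao and Tao, publishes a table by dividing its $n$ tuples into $l$-diverse groups and releasing the quasi-identifiers apart from the sensitive values. Their algorithm handles one sensitive attribute and, for constant $l$, comes within a factor $1+O(1/n)$ of the least reconstruction error. This article determines the least error exactly. It also extends the problem to $k$ sensitive attributes, each of which must be $l$-diverse in every group. We assume throughout that some $l$-diverse partition exists.

For $k\le 2$, a single partition is optimal simultaneously under every $L_p$ norm with integer $p$, the KL-divergence, the discernability metric, and a general class of convex losses. It can be found in $O(n)$ time for $k=1$, and in $O(\min\{n\log n,\,n+l^4\})$ time for $k=2$. For all fixed $k$ and $l$, and domains of any size, an optimal partition can be found in polynomial time (with a very large exponent) under the KL-divergence, discernability, or $L_p$ with integer $p\le\max\{3,2l-2\}$. The problem becomes NP-hard for $k=3$ if $l$ is part of the input, and for $l=2$ if $k$ is part of the input.

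## 1 Introduction

A publisher of personal records must hide who has which sensitive value, while distorting the records as little as possible. Suppose that a clinic plans to release Table 1. *Age* and *Zipcode* are *quasi-identifier* (QI) attributes, which an adversary may know from other sources. *Diagnosis* is sensitive. So is *Physician*, since a doctor's specialty says much about the patient.

| tuple ID | Age | Zipcode | Diagnosis | Physician |
|---|---|---|---|---|
| 1 | 24 | 31000 | asthma | A |
| 2 | 58 | 47000 | asthma | B |
| 3 | 45 | 22000 | diabetes | A |
| 4 | 66 | 35000 | diabetes | C |
| 5 | 39 | 18000 | hepatitis | B |
| 6 | 51 | 52000 | hepatitis | C |
| 7 | 29 | 26000 | migraine | D |
| 8 | 72 | 41000 | ulcer | D |

*Table 1: The microdata*

*Anatomy* [20, 21] divides the tuples into groups. It releases the QI values of each tuple with a group number and, in a second table, the sensitive values found in each group. The grouping must be *$l$-diverse* [15], meaning that no sensitive value accounts for more than $1/l$ of a group. Its cost is the *reconstruction error* (RCE), which measures how far an analyst's picture of each tuple is from the truth.

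The main theorems of Xiao and Tao [21, Theorems 2–5] concern their algorithm *Anatomize*. It runs in $O(n(\log\lambda+l))$ time, for $n$ tuples and $\lambda$ sensitive values. For constant $l$, its RCE is within a factor $1+O(1/n)$ of a lower bound under each $L_p$ norm with integer $p$, the KL-divergence, and the discernability metric.

### 1.1 Defects of Anatomize

*Anatomize* repeatedly forms a group from the $l$ most frequent remaining values. It then adds each leftover tuple to a group that lacks its value.

Let $l=3$, and ignore *Physician* for now. The first group may be $\{1,3,5\}$. All five diagnoses are then tied, so the second may be $\{6,7,8\}$. Tuples 2 and 4 can only join the second group, which leaves groups of sizes 3 and 5. The discernability (the sum of squared group sizes) is 34, although two groups of size 4 give 32. Under the KL-divergence, with logarithms to base 10, these partitions cost 4.93 and 4.82, while the lower bound of [21] is 3.82. Thus neither the algorithm nor this bound is exact.

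A more serious defect is the restriction to one sensitive attribute, whose removal is posed as future work in [21]. The group $\{1,3,5\}$ links each of its members to physician A with probability $2/3$. Grouping the table separately for each attribute would avoid this, but would no longer release the joint distribution of diagnoses and physicians.

### 1.2 Rationale of Exact Anatomy

Consider the groups $\{1,4,5,7\}$ and $\{2,3,6,8\}$. They are as numerous as 3-diversity allows, their sizes are equal, and neither repeats a diagnosis or a physician. We will prove that such a *balanced* partition is optimal under all the above metrics at once. The competitors include partitions with large groups that repeat values in uneven proportions.

With one or two sensitive attributes, a balanced partition exists whenever any $l$-diverse partition does. With three, it may not. We then show that some optimal partition has groups of bounded size, and remains $l$-diverse after each domain is merged into a bounded number of intervals. Both bounds depend only on $l$ and the number of sensitive attributes, so dynamic programming becomes possible.

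### 1.3 Contributions

Let $k$ be the number of sensitive attributes, and assume that the table has an $l$-diverse partition.

- We prove a lower bound on the RCE for discernability and for every convex, non-increasing loss of the probability assigned to the true sensitive values (Theorem 1). This covers all metrics of [21].
- For $k=1$, we attain the bound in $O(n)$ time (Theorem 2). The approximation ratios of [21] all become 1, and the running time no longer depends on $l$ or $\lambda$.
- For $k=2$, we attain the same bound in $O(\min\{n\log n,\,n+l^4\})$ time (Theorem 3). Protecting a second attribute therefore adds no error.
- We show that the problem is NP-hard for each fixed $k\ge3$ when $l$ is part of the input, and for each fixed $l\ge2$ when $k$ is part of the input (Theorem 4).
- When both $k$ and $l$ are fixed, we compute an optimal partition in polynomial time, whatever the domain sizes (Theorem 5). This holds for the KL-divergence, discernability, and $L_p$ with integer $p\le\max\{3,2l-2\}$. The exponent is very large, so the result is a complexity classification and not a practical method.

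Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 derives the lower bound, which Section 5 attains for $k\le2$. Section 6 treats larger $k$, and Section 7 lists what remains open. Proofs are deferred to the appendix.

## 2 Related Work

### 2.1 Anatomy and Bucketization

The closest work is that of Xiao and Tao [20, 21], whose framework and metrics we adopt. They proved *Anatomize* optimal when $l$ divides $n$. Their discernability lower bound coincides with ours when $(n\bmod l)\le\lfloor n/l\rfloor$. We know of no later improvement of their guarantees under the $L_p$ norms or the KL-divergence. Wang et al. [18] extend the framework in another direction, allowing a separate privacy threshold for each sensitive value.

For several sensitive attributes, Yang et al. [24] proposed multi-sensitive bucketization, which Y. Xiao and Huang [23] later refined. These methods are heuristics and may leave tuples ungrouped. To our knowledge, no optimality guarantee is known for them.

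### 2.2 Complexity of l-Diversity

Xiao, Yi and Tao [22] show that minimizing the number of suppressed QI values under $l$-diversity is NP-hard for $l\ge3$. Liang and Yuan [12] solve the case $l=2$ in polynomial time. Li, Yi and Zhang [11] give a 2-approximation for a metric clustering version. These objectives depend on the QI values. The RCE does not, so the difficulty studied here has a different source: the interaction among sensitive attributes.

### 2.3 Combinatorial Tools

Several of our ingredients are classical. The algorithm for $k=1$ is a round-robin rule, in the spirit of McNaughton's wrap-around schedule [17]. For $k=2$ we use the equalized edge colorings of bipartite multigraphs due to de Werra [19] and McDiarmid [16]. What is new in these two cases is that the resulting partitions minimize the RCE. For the KL-divergence, the inequality that we prove for a single group follows from a known bound on entropy in terms of the largest probability; see Feder and Merhav [5].

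Our bound on group sizes applies the Steinitz lemma as Eisenbrand and Weismantel [4] do in integer programming. Our domain compression borrows the distinction between a common core and a spread remainder from work on sunflowers [2]. Related decompositions of graphs and hypergraphs into pieces of fixed size were studied by Alon [1] and by Lonc and Truszczyński [13].

## 3 Formalization of the Problem

Let $T$ be a table with $n$ tuples and $k$ sensitive attributes, and let $l\ge2$ be an integer. The $k$ sensitive values of a tuple form its *vector*. We assume that the values of each sensitive attribute are coded as integers in $[1,n]$, which can be arranged by hashing.

### 3.1 Concepts and Privacy Guarantee

**Definition 1. ($l$-diversity)** *A non-empty group $G\subseteq T$ is **$l$-diverse** if, on each sensitive attribute, every value occurs in at most $|G|/l$ of its tuples. A partition of $T$ is $l$-diverse if all its groups are.*

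A disjoint union of $l$-diverse groups is $l$-diverse. Hence an $l$-diverse partition exists exactly when $T$ itself is $l$-diverse, and we then call $T$ *eligible*.

**Definition 2. (Anatomy)** *Given an $l$-diverse partition, the **quasi-identifier table** lists the QI values and group number of every tuple. The **sensitive table** lists, for every group, the vectors occurring in it and their counts.*

For $k=1$ these are the definitions of [21], and we keep the adversary of that article. This adversary knows the victim's QI values and presence in $T$, has no other information about the sensitive attributes, and regards all assignments of a group's vectors to its tuples as equally likely. By Definition 1, a guess at any one sensitive value then succeeds with probability at most $1/l$. We claim nothing against stronger adversaries, such as one who already knows another sensitive value of the victim [15] or learns correlations from the release [8].

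### 3.2 Quality Metrics

Let $t$ belong to group $G$, and let $y_z$ be the fraction of $G$ that has vector $z$. An analyst reconstructs the vector of $t$ as the distribution $(y_z)$. The probability given to the true vector $z(t)$ is the *share* $q_t=y_{z(t)}$. In an $l$-diverse group, $0<q_t\le1/l$.

As in [21], $RCE=\sum_{t\in T}E_t$, where $E_t$ equals

- $(1-q_t)^p+\sum_{z\ne z(t)}y_z^p$ under the $L_p$ norm;
- $-\log q_t$ under the KL-divergence;
- $|G|$ under discernability.

**Definition 3. (Convex metric)** *A metric is **convex** if $RCE=\sum_{t\in T}\varphi(q_t)$ for a convex, non-increasing function $\varphi$ on $(0,1/l]$.*

**Lemma 1.** *The KL-divergence is a convex metric, with $\varphi(q)=-\log q$. So is the $L_p$ norm for $p=1$ and every real $p\ge2$, with*
$$\varphi_p(q)=(1-q)^p+(1-q)q^{p-1}.$$
*All these functions are strictly decreasing. They are strictly convex, except for $\varphi_1$ and $\varphi_2$, which are affine.*

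We call these metrics, together with discernability, the *standard metrics*. The range $1<p<2$, which [21] does not consider either, behaves differently. For $p=3/2$, $l=10$, and 100 distinct values, one group of 100 tuples has a smaller error than ten groups of 10.

| Symbol | Description |
|---|---|
| $n$, $k$ | the numbers of tuples and of sensitive attributes |
| $m$ | $\lfloor n/l\rfloor$ |
| $a$, $r$ | the integers with $n=am+r$ and $0\le r<m$; note that $a\ge l$ |
| $q_t$ | the share of tuple $t$ |
| $x_+$ | $\max\{x,0\}$ |

*Table 2: Notation*

In an eligible table, every sensitive value occurs at most $m$ times.

## 4 A Lower Bound on the Reconstruction Error

### 4.1 Intuition

The shares in a group add up to at most the count of its most frequent vector. Over an $l$-diverse partition, they therefore add up to at most $m$. Jensen's inequality then gives $RCE\ge n\varphi(m/n)$.

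This is still too weak in general. If $m/n$ lies strictly between $1/(a+1)$ and $1/a$, the tuples of a group cannot all have share $m/n$. Giving some tuples a share in that range forces others to have a small one. We show that this trade never pays, so that $\varphi$ may be replaced by its chord between $1/(a+1)$ and $1/a$.

### 4.2 General Result

**Definition 4. (Balanced partition)** *A partition is **balanced** if it has $r$ groups of size $a+1$ and $m-r$ groups of size $a$, and no two tuples in a group agree on any sensitive attribute.*

Since $a\ge l$, a balanced partition is $l$-diverse.

**Theorem 1.** *For any $k$ and any convex metric, every $l$-diverse partition satisfies*
$$RCE\ \ge\ (m-r)\,a\,\varphi\!\left(\frac1a\right)+r\,(a+1)\,\varphi\!\left(\frac1{a+1}\right).\tag{1}$$
*Under discernability, $RCE\ge(m-r)a^2+r(a+1)^2$. Every balanced partition attains all these bounds.*

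## 5 Optimal Anatomizing Algorithms for One and Two Attributes

### 5.1 The Anatomizing Algorithms

**One Attribute.** *Deal* (Figure 1) hands out the tuples to the groups in cyclic order. Equal values are consecutive and number at most $m$, so they reach different groups.

> **Algorithm Deal** $(T,l)$
> 1. order the tuples by sensitive value, using counting sort
> 2. for $i=0,\dots,n-1$, put the $i$-th tuple in group $i\bmod m$

*Figure 1: The algorithm for $k=1$*

**Two Attributes.** View each tuple as an edge joining its two sensitive values. A group without repeated values is then a matching. *Match* (Figure 2) pads this bipartite multigraph so that every perfect matching contains the right number of tuples.

> **Algorithm Match** $(T,l)$
> 1. build the bipartite multigraph of $T$, with sides $X$ and $Y$; let $c=\lceil n/m\rceil$
> 2. if $cm>n$, add a new vertex to each side, and join the two by $cm-n$ *dummy* edges
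> 3. while a side has two vertices of degree at most $m/2$, merge them
> 4. create a set $Y'$ of $|X|-c$ new vertices and a set $X'$ of $|Y|-c$ new vertices
> 5. add *filler* edges between $X$ and $Y'$, and between $X'$ and $Y$, until all degrees equal $m$
> 6. decompose the graph into $m$ perfect matchings
> 7. output the tuples of each matching as a group

*Figure 2: The algorithm for $k=2$*

**Example 1.** For Table 1 with $l=3$, we have $m=2$ and $c=4$, so there are no dummy edges. Line 3 merges migraine with ulcer. Each side now has four vertices of degree 2, and no fillers are needed. Tuples 1–6 form a cycle, while tuples 7 and 8 are parallel edges. One decomposition gives the groups $\{1,4,5,7\}$ and $\{2,3,6,8\}$.

### 5.2 Analysis

**Theorem 2.** *For an eligible table with $k=1$, Deal returns a balanced partition in $O(n)$ time. This partition minimizes the RCE under discernability and all convex metrics simultaneously.*

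**Theorem 3.** *For an eligible table with $k=2$, Match returns a balanced partition in $O(\min\{n\log n,\,n+l^4\})$ time. This partition minimizes the RCE under discernability and all convex metrics simultaneously.*

For $k\le2$, the optimal error thus depends only on $n$, $l$, and the metric. We can also say where the gap in [21] came from. Under two metrics it was due to the analysis alone, and under the others the algorithm itself can be suboptimal.

**Corollary 1.** *Let $k=1$. On every eligible table, Anatomize is optimal under $L_1$ and $L_2$. For every $l\ge3$, there are arbitrarily large eligible tables on which some execution of Anatomize is suboptimal under all the other standard metrics.*

## 6 Anatomy with Three or More Sensitive Attributes

### 6.1 Hardness

Let $l=2$, and take four tuples with vectors $(1,1,1)$, $(1,2,2)$, $(2,1,2)$, $(2,2,1)$. The table is eligible, yet any two tuples agree on an attribute. Hence no balanced partition exists.

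This obstacle needs frequent values. Suppose that every value occurs at most $f$ times, where $k(f-1)<m$, and join two tuples whenever they agree on an attribute. The resulting graph has maximum degree below $m$. By the Hajnal–Szemerédi theorem, such a graph has a proper $m$-coloring whose classes differ in size by at most one, and the coloring can be found in polynomial time [9]. Its classes form a balanced partition. Without a frequency condition, however, the problem is hard.

**Theorem 4.** *Under each standard metric, computing an $l$-diverse partition of minimum RCE is NP-hard*

*(i) for every fixed $k\ge3$, when $l$ is part of the input;*

*(ii) for every fixed $l\ge2$, when $k$ is part of the input.*

The rest of this section treats the remaining case, in which $k$ and $l$ are both fixed.

### 6.2 Sizes of Groups

Let $B=(4kl^2+1)^{2kl}$. This number does not depend on the domain sizes.

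**Lemma 2.** *Every $l$-diverse group with more than $B$ tuples can be split into two $l$-diverse groups.*

**Lemma 3.** *Under the KL-divergence, discernability, or $L_p$ with integer $1\le p\le\max\{3,2l-2\}$, splitting a group into two $l$-diverse groups does not increase the RCE.*

For these metrics, some optimal partition therefore has only groups of size at most $B$. That alone gives no algorithm, since partitioning into sets of bounded size is NP-hard in general.

### 6.3 Compressing the Domains

A *coarsening* cuts the domain $[1,n]$ of each sensitive attribute into intervals. A group $G$ is *coarsely $l$-diverse* if no interval of any attribute contains the values of more than $|G|/l$ of its tuples. Such a group is also $l$-diverse.

The RCE depends on which tuples have exactly the same vector, and a coarsening hides this. We record it separately. A *bundle* is a non-empty set of tuples with a common vector. If a group of size $s$ is divided into bundles of sizes $b_1,\dots,b_h$, its *nominal error* is $\sum_i b_i\varphi(b_i/s)$, or $s^2$ under discernability.

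A tuple in the $i$-th bundle has share at least $b_i/s$. Hence the true error of an $l$-diverse group is at most its nominal error, with equality if the bundles have distinct vectors.

The compression rests on a decomposition of words. Given a multiset $F$ of words of equal length, call a position *$R$-spread* if no symbol appears there in more than $|F|/R$ of the words.

**Lemma 4.** *Let $R$ be a positive integer. Define $M_0=1$ and $M_D=R+DR\,M_{D-1}$. Every finite multiset of words of length $D$ can be partitioned into at most $M_D$ families, in each of which every position is constant or $R$-spread.*

The number of families does not depend on the alphabet, and no word is left over. We apply the lemma to words that describe entire groups, and then exchange bundles among the groups of each family.

**Lemma 5.** *There is a computable constant $C=C(k,l)$ with the following property. Let $P$ be an $l$-diverse partition whose groups have size at most $B$. Then there are a coarsening with at most $C$ intervals per attribute, and a partition of $T$ into coarsely $l$-diverse groups of size at most $B$, each divided into bundles, whose total nominal error equals the RCE of $P$.*

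### 6.4 An Exact Anatomizing Algorithm

Fix a coarsening. The *cell* of a vector is the list of the $k$ intervals containing its values. A *slot* is a pair of a cell and a size $b\in[1,B]$. It can be filled by any bundle with that cell and size.

A *template* is a non-empty multiset of slots of total size $s\le B$ such that, for each interval of each attribute, the slots whose cells use that interval have total size at most $s/l$. Filling a template always gives a coarsely $l$-diverse group, whose nominal error depends only on the template.

A *plan* specifies a number of copies, between 0 and $n$, of each template. It is *feasible* if $T$ can be divided into bundles that fill its slots exactly.

> **Algorithm Compress** $(T,l)$
> 1. enumerate the coarsenings with at most $C$ intervals per attribute
> 2. for each coarsening, test every plan for feasibility by dynamic programming
> 3. among all feasible plans, take one of least total nominal error
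> 4. fill its templates and output the resulting groups

*Figure 3: The algorithm for fixed $k$ and $l$*

**Theorem 5.** *Fix $k\ge1$ and $l\ge2$. Let the metric be the KL-divergence, discernability, or $L_p$ with integer $1\le p\le\max\{3,2l-2\}$. For every eligible table, Compress returns an $l$-diverse partition of minimum RCE in time polynomial in $n$, with an exponent depending on $k$ and $l$.*

## 7 Conclusions

With one or two sensitive attributes, the least reconstruction error of an eligible table has a closed form, and one quickly computable partition attains it under all standard metrics. With more attributes, the problem is NP-hard if either $k$ or $l$ is part of the input. It is polynomial when both are fixed, for the metrics of Theorem 5.

Two questions remain for $k\ge3$. Theorem 5 does not cover $L_p$ with $p>\max\{3,2l-2\}$, where we have no bound on the sizes of optimal groups. We also do not know whether its exponent can be made independent of $k$ and $l$. Finally, the RCE ignores QI values. Tuples with equal vectors can be exchanged between groups at no cost, and it would be useful to learn how far this freedom can improve the accuracy of count queries.

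## References

[1] N. Alon. A note on the decomposition of graphs into isomorphic matchings. *Acta Mathematica Hungarica*, 42:221–223, 1983.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

[3] R. Cole, K. Ost, and S. Schirra. Edge-coloring bipartite multigraphs in $O(E\log D)$ time. *Combinatorica*, 21(1):5–12, 2001.

[4] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

[5] M. Feder and N. Merhav. Relations between entropy and error probability. *IEEE Transactions on Information Theory*, 40(1):259–266, 1994.

[6] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14:125–126, 1980.

[7] I. Holyer. The NP-completeness of edge-coloring. *SIAM Journal on Computing*, 10(4):718–720, 1981.

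[8] D. Kifer. Attacks on privacy and deFinetti's theorem. In *Proc. of SIGMOD*, 2009.

[9] H. A. Kierstead, A. V. Kostochka, M. Mydlarz, and E. Szemerédi. A fast algorithm for equitable coloring. *Combinatorica*, 30(2):217–224, 2010.

[10] D. G. Kirkpatrick and P. Hell. On the complexity of general graph factor problems. *SIAM Journal on Computing*, 12(3):601–609, 1983.

[11] J. Li, K. Yi, and Q. Zhang. Clustering with diversity. arXiv:1004.2968, 2010.

[12] H. Liang and H. Yuan. On the complexity of $t$-closeness anonymization and related problems. arXiv:1301.1751, 2013.

[13] Z. Lonc and M. Truszczyński. Decomposition of large uniform hypergraphs. *Order*, 1(4):345–350, 1985.

[14] L. Lovász. Three short proofs in graph theory. *Journal of Combinatorial Theory, Series B*, 19:269–271, 1975.

[15] A. Machanavajjhala, D. Kifer, J. Gehrke, and M. Venkitasubramaniam. $l$-diversity: Privacy beyond $k$-anonymity. *ACM Transactions on Knowledge Discovery from Data*, 1(1), 2007.

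[16] C. J. H. McDiarmid. The solution of a timetabling problem. *Journal of the Institute of Mathematics and Its Applications*, 9:23–34, 1972.

[17] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1):1–12, 1959.

[18] K. Wang, P. Wang, A. W. Fu, and R. C.-W. Wong. Generalized bucketization scheme for flexible privacy settings. *Information Sciences*, 348:377–393, 2016.

[19] D. de Werra. Balanced schedules. *INFOR*, 9:230–237, 1971.

[20] X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. In *Proc. of VLDB*, pages 139–150, 2006.

[21] X. Xiao and Y. Tao. Anatomy: Privacy and correlation preserving publication. Extended version of [20].

[22] X. Xiao, K. Yi, and Y. Tao. The hardness and approximation algorithms for $l$-diversity. In *Proc. of EDBT*, 2010.

[23] Y. Xiao and S. Huang. Complete $l$-diversity grouping algorithm for multiple sensitive attributes and its applications. *IEICE Transactions on Fundamentals*, 2021.

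[24] X. Yang, Y. Wang, B. Wang, and G. Yu. Privacy preserving approaches for multiple sensitive attributes in data publishing. *Chinese Journal of Computers*, 31(4), 2008.

## Appendix

**Proof of Lemma 1.** The claims about the KL-divergence are immediate. Under $L_p$, fix a group of size $s$. A vector $z$ contributes $(1-y_z)^p$ for each of the $sy_z$ tuples that have it, and $y_z^p$ for each of the other $s(1-y_z)$ tuples. Its total contribution is $sy_z\varphi_p(y_z)$, so the error of the group is $\sum_t\varphi_p(q_t)$.

We have $\varphi_1(q)=2(1-q)$ and $\varphi_2(q)=1-q$. For $p>2$ and $0<q\le1/2$,
$$\varphi_p''(q)=p(p-1)\left[(1-q)^{p-2}-q^{p-2}\right]+(p-1)(p-2)q^{p-3}>0.$$
Hence $\varphi_p'(q)\le\varphi_p'(1/2)=-2^{2-p}<0$. □

**Proof of Theorem 1.** Fix an $l$-diverse partition. We first reduce $\varphi$ to a simple form. Let $x_1<\dots<x_N$ consist of all shares in the partition, together with $1/a$ and $1/(a+1)$. Let $\sigma_i$ be the slope of the chord of $\varphi$ over $[x_i,x_{i+1}]$, and put $\sigma_N=0$. Then $\sigma_1\le\dots\le\sigma_N$, and at each of these $N$ points,
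$$\varphi(x)=\varphi(x_N)+\sum_{i=2}^N(\sigma_i-\sigma_{i-1})(x_i-x)_+ .$$
Both sides of Inequality 1 are linear in $\varphi$, and they agree when $\varphi$ is constant. So we may assume that $\varphi(x)=(\tau-x)_+$ for some $\tau$.

Let $L$ be the affine function that agrees with $\varphi$ at $1/(a+1)$ and $1/a$. It is non-increasing. For a group $G$ whose largest share is $\theta_G$, we claim that
$$\frac1{|G|}\sum_{t\in G}\varphi(q_t)\ge L(\theta_G).\tag{2}$$

*Case 1 ($\tau\le1/(a+1)$ or $\tau\ge1/a$).* Here $\varphi$ equals $L$ on all of $[1/(a+1),1/a]$. By convexity, $\varphi\ge L$ everywhere. Thus $\varphi(q_t)\ge L(q_t)\ge L(\theta_G)$.

*Case 2 ($1/(a+1)<\tau<1/a$).* Put $\delta=(a+1)\tau-1$. Then $0<\delta<\tau$ and $L(x)=\delta(1-ax)$. Let $y_1\ge y_2\ge\cdots$ be the fractions of $G$ held by its distinct vectors, padded with zeros. Write $u=y_{a+1}$ and $\rho=\sum_{h>a+1}y_h$. The left side of Inequality 2 is $\sum_hy_h(\tau-y_h)_+$. We have
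$$\sum_{h\le a+1}y_h(\tau-y_h)_+\ \ge\ u\sum_{h\le a+1}(\tau-y_h)\ =\ u(\delta+\rho),$$
$$\sum_{h>a+1}y_h(\tau-y_h)_+\ \ge\ \rho(\tau-u).$$
The total is therefore at least
$$u\delta+\rho\tau\ \ge\ \delta(u+\rho)\ =\ \delta(1-y_1-\dots-y_a)\ \ge\ \delta(1-a\theta_G),$$
which proves Inequality 2.

Each $|G|\theta_G$ is the count of a vector in $G$, so it is an integer no larger than $|G|/l$. Hence $\sum_G|G|\theta_G\le m$. As $L$ is affine and non-increasing,
$$RCE\ \ge\ \sum_G|G|\,L(\theta_G)\ \ge\ nL(m/n)\ =\ (m-r)\,a\,L\!\left(\frac1a\right)+r(a+1)L\!\left(\frac1{a+1}\right).$$
This is Inequality 1.

For discernability, note that $|G|\ge1/q_t$ for $t\in G$, and apply Inequality 1 to $\varphi(q)=1/q$. In a balanced partition, $q_t=1/|G|$ for all $t\in G$, so all the bounds hold with equality. □

**Proof of Theorem 2.** The tuples with a given value occupy at most $m$ consecutive positions, which are distinct modulo $m$. Exactly $r$ residue classes contain $a+1$ positions, and the others contain $a$. The partition is thus balanced, and optimal by Theorem 1. Both lines take $O(n)$ time. □

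**Proof of Theorem 3.** After Line 2 there are $cm$ edges. All degrees are at most $m$, by eligibility and because $cm-n<m$. Line 3 preserves this bound, and leaves at most one vertex of degree at most $m/2$ on each side. Hence $c\le|X|,|Y|\le2c$.

The degrees in $X$ fall short of $m$ by a total of $(|X|-c)m=|Y'|m$, and symmetrically for $Y$. So Line 5 can be carried out. It yields an $m$-regular bipartite multigraph with sides $X\cup X'$ and $Y\cup Y'$, each of size at most $3c$. By König's theorem, this graph decomposes into $m$ perfect matchings.

In any perfect matching, the vertices of $Y'$ use $|X|-c$ vertices of $X$. The other $c$ vertices of $X$ are matched into $Y$ by tuples or dummy edges. The dummy edges are parallel, so a matching has at most one. Thus $cm-n$ groups have $c-1$ tuples, and the others have $c$. Two tuples with a common value share an endpoint, also after merging, so they lie in different groups. The partition is balanced, and optimal by Theorem 1.

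The graph has at most $3cm\le6n$ edges. Lines 1–5 take $O(n)$ time, where Line 3 keeps a list of the low-degree vertices and the edges are relabeled once at the end. Cole, Ost and Schirra [3] color the $E$ edges of a bipartite multigraph of maximum degree $\Delta$ with $\Delta$ colors in $O(E\log\Delta)$ time. This performs Line 6 in $O(n\log n)$ time.

For the other bound, $n<l(m+1)\le2lm$ gives $c\le2l$. There are thus $O(l)$ vertices and $O(l^2)$ adjacent pairs, which we store with multiplicities. Find a perfect matching on these pairs, output as many copies as its least multiplicity allows, and delete the exhausted pairs. The remaining graph is regular. Unless it is empty, the matching can therefore be restored with one augmenting path per deleted pair, and we repeat. There are $O(l^2)$ augmentations in total, each costing $O(l^2)$, and the output takes $O(n)$ time. □

**Proof of Corollary 1.** *Anatomize* produces $m$ groups, none with a repeated value [21, Properties 1–3]. Its shares thus add up to $m$, as do those of a balanced partition. Since $\varphi_1$ and $\varphi_2$ are affine, the two partitions have the same error under $L_1$ and $L_2$.

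Now let $m\ge l\ge3$. Take $l$ values that occur $m$ times each, and $l-1$ values that occur once. Then $a=l$ and $r=l-1$. The first $m-1$ groups of *Anatomize* consist of the frequent values, after which every value has one tuple left. The last group may take the $l-1$ rare values and one frequent value. All leftover tuples must then join it, so its size becomes $2l-1$.

Let $f(x)=x\varphi(1/x)$, with $\varphi(q)=1/q$ for discernability. The error exceeds the optimum by
$$f(2l-1)-f(l)-(l-1)\big(f(l+1)-f(l)\big).$$
This is positive, because $l\ge3$ and $f''(x)=\varphi''(1/x)/x^3>0$ for the metrics in question. □

**Proof of Theorem 4.** Both reductions produce tables whose vectors are pairwise distinct. By Lemma 1, the error per tuple is then a strictly increasing function of the group size. Consequently, if every $l$-diverse group has at least $s_0$ tuples, an optimal partition tells us whether $T$ can be partitioned into $l$-diverse groups of size exactly $s_0$.

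(i) Deciding whether a cubic graph $(V,E)$ has a proper 3-edge-coloring is NP-complete [7]. Components equal to $K_4$ are 3-edge-colorable and may be removed. By Brooks' theorem, the remaining graph has a proper vertex coloring with colors $1,2,3$, which can be found in polynomial time [14].

Create a tuple for each edge $uv$. It has value $u$ on the attribute given by the color of $u$, value $v$ on the attribute given by the color of $v$, and a value of its own on the third attribute. Let $l=|V|/2$. Then $n=3l$ and every value occurs at most three times, so the table is eligible.

Every $l$-diverse group has at least $l$ tuples. A group of exactly $l$ tuples is $l$-diverse if and only if it is a perfect matching. A partition into such groups is precisely a 3-edge-coloring. For $k>3$, repeat an attribute.

(ii) For fixed $l\ge2$, deciding whether the vertices of a graph can be partitioned into cliques of size $2l$ is NP-complete [10]. We may assume that there are $n\ge3l$ vertices. Create a tuple for each vertex. Create an attribute for each set $S$ that is either a pair of vertices or a triple that is not a triangle. On this attribute, the members of $S$ share a value, and every other tuple has its own. Add one more attribute on which all values differ. No value occurs more than three times, so the table is eligible.

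An $l$-diverse group has at least two tuples, and any two tuples share a value. Its size is thus at least $2l$. A group of exactly $2l$ tuples is $l$-diverse if and only if no value occurs in it three times. This means that all its triples are triangles, that is, that the group is a clique. □

**Proof of Lemma 2.** Let the group have $s>B$ tuples. On each attribute, start with one bin per value, and merge two bins whenever together they hold at most $s/l$ tuples. At the end, each bin holds at most $s/l$ tuples, and any two bins of an attribute together hold more than $s/l$. Each attribute thus has fewer than $2l$ bins, and there are $D\le2kl$ bins in all.

Associate with each tuple a point of $\mathbb Z^D$, whose coordinate is $l-1$ at the bins containing the tuple and $-1$ at the others. For a set of tuples, the sum of these points is non-positive in every coordinate exactly when no bin holds more than $1/l$ of the set. This is true of the whole group. Add standard unit vectors to the collection until its sum is zero. The collection now has $N\ge s$ members, each of maximum norm at most $l$.

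The Steinitz lemma [6] states that, in any $D$-dimensional normed space, vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most $D$. In such an order, our partial sums $S_0,\dots,S_{N-1}$ take at most $(2Dl+1)^D\le B<N$ values. Hence $S_i=S_j$ for some $0\le i<j\le N-1$.

The members in positions $i+1,\dots,j$, and the remaining members, form two non-empty collections with sum zero. Neither can consist of unit vectors alone, so each contains a tuple. In each, the points of the tuples have a non-positive sum in every coordinate. Both sets of tuples are therefore $l$-diverse. □

**Proof of Lemma 3.** For discernability, the claim is $s_1^2+s_2^2\le(s_1+s_2)^2$. For the other metrics, a group of size $s$ has error $s\sum_zg(y_z)$, where $g(q)=q\varphi(q)$ and $g(0)=0$. The fractions $y_z$ of a union are the size-weighted averages of those of its parts, and all lie in $[0,1/l]$. So it suffices to show that $g$ is concave on $[0,1/l]$.

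This holds for $g(q)=-q\log q$. It also holds for $p=1,2$, where $g$ is a positive multiple of $q(1-q)$. For $p\ge3$ and $0<q\le1/l$, put $A=2-(p+1)q$ and $w=(1-q)/q\ge l-1$. Differentiating $g(q)=q(1-q)^p+(1-q)q^p$ twice gives
$$\frac{g''(q)}{p\,q^{p-2}}=(p-3)-A\,(w^{p-2}-1).$$
If $p=3$, then $A\ge0$ and $w\ge1$, so $g''\le0$.

If $4\le p\le2l-2$, then $l\ge3$ and $A\ge1/l$. It remains to check that $(l-1)^{p-2}-1\ge l(p-3)$. For $p=4$, this reads $l(l-2)\ge l$. Raising $p$ by one adds $l$ to the right side, and at least $(l-1)^2\ge l$ to the left. □

**Proof of Lemma 4.** We use induction on $D$, the case $D=0$ being trivial. Let $W$ be the multiset, and call a pair (position, symbol) a *feature*. Build a chain $\emptyset=W_0\subseteq W_1\subseteq\cdots$ of sub-multisets of $W$, where $W_\Delta$ is a maximal extension of $W_{\Delta-1}$ in which every feature occurs at most $\Delta$ times.

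Let $\Delta$ be the least positive integer with $|W_\Delta|<R\Delta$. It exists because $W$ is finite. By its minimality, $|W_{\Delta-1}|\ge R(\Delta-1)$. We divide $W$ into three parts.

1. In $W_{\Delta-1}$, every feature occurs at most $\Delta-1\le|W_{\Delta-1}|/R$ times. If this multiset is non-empty, it forms one family, with all positions $R$-spread.
2. The difference $W_\Delta\setminus W_{\Delta-1}$ has at most $R-1$ words. Each forms a family by itself, with all positions constant.
3. By maximality, every word of $W\setminus W_\Delta$ has a feature that occurs exactly $\Delta$ times in $W_\Delta$. There are at most $D|W_\Delta|/\Delta<DR$ such features. Assign each word to one that it has. The words assigned to a feature are constant at its position, and the induction hypothesis, applied to the other $D-1$ positions, divides them into at most $M_{D-1}$ families.

The total is at most $1+(R-1)+DR\,M_{D-1}=M_D$. □

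**Proof of Lemma 5.** Set $R=2kB$. The proof has four steps.

*Step 1 (families).* Divide each group of $P$ into maximal bundles, and order them arbitrarily. A group with $h$ bundles is described by their sizes $b_1,\dots,b_h$, and by an $h\times k$ matrix whose $i$-th row is the vector of the $i$-th bundle. The *kind* of the group consists of these sizes, together with a record of which entries in each column are equal. The number of kinds is at most a computable constant $K=K(k,B)$.

For each kind, regard the matrices as words of length $hk\le kB$, and apply Lemma 4. This divides the groups of $P$ into at most $KM_{kB}$ families. In a family of $N$ groups, call a position $(i,j)$ *fixed* if it is constant, and *free* otherwise. Two facts hold.

- (a) At a free position, each value occurs at most $N/R$ times.
- (b) A free position never holds the value of a fixed position in the same column. Otherwise, the two entries would be equal in one group, hence in all groups of this kind, and the free position would be constant.

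*Step 2 (the coarsening).* For each family and each position $(i,j)$, make cuts in the domain of attribute $j$. If the position is fixed, cut on both sides of its value. If it is free, scan the domain in order, and start a new interval whenever the next value would give the current interval more than $N/R$ of the entries at this position. By (a), each interval receives at most $N/R$ entries. Two consecutive intervals together receive more than $N/R$, so there are fewer than $2R$ intervals.

The coarsening uses all these cuts together. It has at most $C=1+2RB\cdot KM_{kB}$ intervals per attribute. In every family, the value of each fixed position is an interval by itself, and no interval contains more than $N/R$ entries of any free position.

*Step 3 (regrouping).* Fix a family of $N$ groups, with bundle sizes $b_1,\dots,b_h$ and total size $s$. Each row $i$ supplies $N$ bundles of size $b_i$. We build $N$ new groups, one row at a time, giving each group one bundle from every row. We maintain the following invariant: within a new group, no two entries from free positions of the same column lie in the same interval.

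Suppose that the rows before $i$ have been distributed. A partial group *conflicts* with a bundle of row $i$ if, for some $i'<i$ and some $j$, positions $(i',j)$ and $(i,j)$ are both free and the two entries lie in one interval. There are at most $kB$ pairs $(i',j)$. For each pair, Step 2 shows that a given partial group conflicts with at most $N/R$ bundles. It also shows that a given bundle conflicts with at most $N/R$ partial groups, since each bundle of row $i'$ was used exactly once. Every partial group and every bundle thus has at most $kBN/R=N/2$ conflicts.

The bipartite graph of non-conflicting pairs has $N$ vertices per side and minimum degree at least $N/2$. It satisfies Hall's condition: a non-empty set of at most $N/2$ vertices on one side has at least $N/2$ neighbors, and a larger set has every vertex of the other side as a neighbor. A perfect matching distributes row $i$ and preserves the invariant.

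*Step 4 (verification).* Consider a new group and an interval $I$ of attribute $j$. Suppose first that $I$ contains the value $v$ of a fixed position in column $j$ of this family. Then $I=\{v\}$. By (b), the rows with value $v$ are the same as in the original groups, so at most $s/l$ tuples fall in $I$.

Otherwise, only free entries can lie in $I$, and the invariant allows at most one. If it comes from row $i$, it accounts for $b_i$ tuples. We have $b_i\le s/l$, because the original groups were $l$-diverse.

The new groups are thus coarsely $l$-diverse. Each has bundle sizes $b_1,\dots,b_h$, so its nominal error equals the true error of an original group of the family. □

**Proof of Theorem 5.** Let $OPT$ be the minimum RCE. Starting from an optimal partition, Lemmas 2 and 3 give an optimal partition with groups of size at most $B$. By Lemma 5, some coarsening examined by *Compress* has a feasible plan of nominal error $OPT$. Conversely, filling any feasible plan gives an $l$-diverse partition whose RCE is at most the nominal error of the plan. The output is therefore optimal.

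We turn to the running time. There are at most $n^{kC}$ coarsenings. Each has at most $BC^k$ slots, hence a constant number of templates and polynomially many plans.

To test feasibility, let $z_1,\dots,z_u$ be the distinct vectors of $T$, with multiplicities $n_1,\dots,n_u$. The *profile* of a set of bundles records how many of them fit each slot. Let $\Pi_i$ be the set of profiles obtainable by dividing all tuples with vectors $z_1,\dots,z_i$ into bundles. The set $\Pi_0$ contains only the zero profile. To obtain $\Pi_i$, take each profile in $\Pi_{i-1}$ and each non-negative integer solution of
$$\sum_{b=1}^Bb\,x_b=n_i,$$
and add $x_b$, for every $b$, to the count of the slot with size $b$ and the cell of $z_i$.

There are at most $(n+1)^{BC^k}$ profiles, and at most $(n+1)^B$ solutions in each step. Hence $\Pi_u$ is computed in polynomial time. A plan is feasible exactly when its slot counts form a profile in $\Pi_u$, and back-pointers recover the bundles.

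Finally, nominal errors can be compared exactly. Under discernability and $L_p$ with integer $p$, they are rational numbers of polynomial length. Under the KL-divergence, a nominal error is the logarithm of $\prod(s/b)^b$, taken over all slots of the plan, where $s$ is the size of the template containing the slot. This product is a rational number with $O(n)$ bits. □
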